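# Sharp estimation rates for COGARCH models with compound Poisson or bilateral gamma noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the law of the driving Lévy process is known, the Indirect Inference method of do Rêgo Sousa, Haug and Klüppelberg estimates the COGARCH(1,1) parameter $(\beta,\eta,\varphi)$ from $n$ equidistant returns at rate $\sqrt n$. We study how far this rate can be improved for compound Poisson noise with a regular jump density and for bilateral gamma noise, which includes the Variance Gamma process. The answer depends on the drift $\gamma$ of the noise. If $\gamma=0$ and the volatility has a finite fourth moment, no estimator is faster than $\sqrt n$. For compound Poisson noise with $\gamma\ne0$, the pair $(\beta,\eta)$ is recovered exactly outside an event of exponentially small probability. The minimax rate for $\varphi$ is then $n$ if $4\gamma^2\varphi\le\eta^2$, and $n^2$ otherwise. For bilateral gamma noise with total shape $\alpha<1/2$ per sampling interval and $0<4\gamma^2\varphi<\eta^2$, the minimax rate for $\beta$ and $\eta$ is $n^{1/(2\alpha)}$. Each regime occurs under the moment assumptions used for Indirect Inference.

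## 1 Introduction

In the COGARCH(1,1) model of Klüppelberg, Lindner and Maller [14], one Lévy process $L$ drives both a log-price $P$ and its squared volatility $V$:
$$dP_t=\sqrt{V_{t-}}\,dL_t,\qquad dV_t=(\beta-\eta V_t)\,dt+\varphi V_{t-}\,d[L]^d_t. \tag{1.1}$$
Here $[L]^d$ is the sum of the squared jumps of $L$. The volatility is hidden, and $\theta=(\beta,\eta,\varphi)$ has to be estimated from the returns $G_i=P_{i\Delta}-P_{(i-1)\Delta}$, $i=1,\dots,n$, with $\Delta>0$ fixed.

Under moment and regularity conditions, the rate $\sqrt n$ is achieved by the moment estimator of Haug et al. [9], by the prediction based estimator of Bibbona and Negri [2], and in the multivariate model by the estimator of do Rêgo Sousa and Stelzer [8]. The pseudo likelihood method of Maller et al. [17] was analysed for shrinking grids by Kim and Lee [13]. Our starting point is the Indirect Inference estimator (IIE) of do Rêgo Sousa, Haug and Klüppelberg [7]. It simulates the model, so it has the entire law of $L$ at its disposal, yet its rate is again $\sqrt n$. These papers leave open what can be achieved with that knowledge.

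We consider two classes of noise of the form
$$L_t=\gamma t+\sum_{s\le t}\Delta L_s. \tag{1.2}$$
The usual normalisation $\mathbb EL_1=0$ forces $\gamma\ne0$ unless the jumps are centred. We prove the following rates, which are minimax in the last three rows.

| Noise | Condition | $\beta,\eta$ | $\varphi$ | Theorem |
|---|---|---|---|---|
| both classes | $\gamma=0$, $\mathbb EV_0^2<\infty$ | at best $\sqrt n$ | at best $\sqrt n$ | 3.1 |
| compound Poisson | $0<4\gamma^2\varphi\le\eta^2$ | exact | $n$ | 4.2, 4.3, 4.5 |
| compound Poisson | $4\gamma^2\varphi>\eta^2$ | exact | $n^2$ | 4.2, 4.3, 4.5 |
| bilateral gamma, $\alpha<1/2$ | $0<4\gamma^2\varphi<\eta^2$ | $n^{1/(2\alpha)}$ | not determined | 5.3, 5.6 |

The results for $\gamma\neq0$ need no moment of the stationary volatility. They come from three effects.

(A) With a drift, a return over an interval without jumps is a deterministic function of the volatility. A short run of such returns reveals $\beta$, $\eta$ and $V$.

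(B) A single jump between two such runs has an unknown time, but that time is confined to an interval. This puts a discontinuity into the density of the data, at a place that depends on $\varphi$. If $4\gamma^2\varphi>\eta^2$, the return can have a critical point as a function of the jump time, and the discontinuity becomes a pole.

(C) Gamma noise jumps in every interval. However, all jumps in two consecutive intervals are of order $\epsilon$ with probability of order $\epsilon^{2\alpha}$. The main work is to show that no other feature of the data gives a better rate.

Faster rates are known when the state itself is observed. Buchmann and Müller [4, Proposition 2.1] recover the COGARCH parameter from a continuous record of price and volatility. For Ornstein–Uhlenbeck processes driven by subordinators see Brockwell et al. [3] and Jongbloed et al. [12], and for the drift of a compound Poisson process see Coca [6]. The link between singular densities and rates is classical (Ibragimov and Has'minskii [10, Chapters V and VI]). In our setting the state is hidden, and the singularities arise even for analytic jump densities.

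We borrow three tools: estimators built from tests (Le Cam [16]), integration by parts in jump times (Carlen and Pardoux [5]), and the $\sigma$-finite measure associated with the gamma process (Tsilevich et al. [18]).

Section 2 fixes the setting and a representation of the returns. Section 3 treats noise without drift, and Sections 4 and 5 treat the two classes with drift. Section 6 gives examples at the parameter value used in [7]. Two auxiliary lemmas are proved in the Appendix.

We write $\|\phi\|$ for the supremum norm of a function and $\|\mu\|=\sup_{\|\phi\|\le1}|\int\phi\,d\mu|$ for a signed measure. The constants $c,C>0$ may change from line to line. They depend only on $L$ and on the parameter set or point under consideration.

## 2 COGARCH process, minimax rates and a representation of the returns

### 2.1 The model

Let $L$ be as in (1.2), with known drift $\gamma$ and known Lévy density $f$, and put $k(z)=|z|f(z)$. We assume one of the following.

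- **(CP)** The function $f$ is positive, bounded and continuously differentiable on $\mathbb R$, with $\int(1+z^2)f<\infty$ and $\int z^2f'^2/f<\infty$. We put $\lambda=\int f$.
- **(BG)** $f(z)=c_\pm|z|^{-1}e^{-a_\pm|z|}$ for $\pm z>0$, where $a_\pm,c_\pm>0$. We put $\alpha=(c_++c_-)\Delta$.

Class (BG) consists of the bilateral gamma processes [15] with drift. The Variance Gamma case is $c_+=c_-$.

Let $Y_t=\eta t-\sum_{s\le t}\log(1+\varphi(\Delta L_s)^2)$ and
$$\mathcal M=\Big\{\theta\in(0,\infty)^3:\ \int\log(1+\varphi z^2)f(z)\,dz<\eta\Big\}.$$
For $\theta\in\mathcal M$, the law $\pi_\theta$ of $\beta\int_0^\infty e^{-Y_t}dt$ is stationary for $V$ [14, Theorems 3.1 and 3.2]. It is concentrated on $(b,\infty)$, where $b=\beta/\eta$. It has a finite second moment if and only if $\Psi_\theta(2)<0$ [14, Proposition 4.2], where
$$\Psi_\theta(q)=-q\eta+\int\big((1+\varphi z^2)^q-1\big)f(z)\,dz.$$
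We write $\mathbb P_\theta$ for the stationary model and $\mathbb P^n_\theta$ for the resulting law of $(G_1,\dots,G_n)$. The model started at $V_0=v$ is denoted by $\mathbb P_{\theta,v}$. Throughout, $\Theta$ is a compact subset of $\mathcal M$.

A change of time unit multiplies $\beta,\eta,\gamma$ and $f$ by the same factor, and we may replace $L$ by $-L$. *In all lemmas and proofs we therefore take $\Delta=1$ and $\gamma\ge0$.*

### 2.2 Rates of estimation

**Definition 2.1.** Let $\xi(\theta)$ be a function of the parameter. A rate $\omega_n\to\infty$ is *attainable* for $\xi$ on $\Theta$ if there are estimators $\hat\xi_n$ with
$$\lim_{K\to\infty}\limsup_{n\to\infty}\sup_{\theta\in\Theta}\mathbb P_\theta\big(\omega_n|\hat\xi_n-\xi(\theta)|>K\big)=0.$$
It *cannot be improved* at $\theta_0$ if there are $c>0$ and $\theta_n\to\theta_0$ such that all estimators satisfy
$$\liminf_{n\to\infty}\max_{\theta\in\{\theta_0,\theta_n\}}\mathbb P_\theta\big(\omega_n|\hat\xi_n-\xi(\theta)|\ge c\big)\ge\tfrac14.$$

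By the two-point method, the second property follows if, for large $n$,
$$\omega_n|\xi(\theta_n)-\xi(\theta_0)|\ge2c\qquad\text{and}\qquad\|\mathbb P^n_{\theta_n}-\mathbb P^n_{\theta_0}\|\le1. \tag{2.1}$$

The next two lemmas are proved in the Appendix. The second one produces our estimators with polynomial rates.

**Lemma 2.2 (Stationary volatility).**

(a) The map $\theta\mapsto\pi_\theta$ is continuous on $\mathcal M$ in total variation.

(b) For all sufficiently large $\bar v$ and every $q\in\mathbb N$,
$$\inf_{\theta\in\Theta}\mathbb P_\theta\big(\#\{0\le i<n:V_{iq}\le\bar v\}\ge n/2\big)\to1,\qquad n\to\infty.$$

**Lemma 2.3 (Estimation by counting).** Let $\xi$ map $\Theta$ into a compact rectangle $U\subset\mathbb R^d$, and let $\bar v$ be as in Lemma 2.2. For $u\in U$ and $\epsilon>0$, let $A_1(u,\epsilon),\dots,A_J(u,\epsilon)$ be events defined by $(G_1,\dots,G_q)$. Suppose there are $\chi,\kappa,\epsilon_0>0$ and $B\ge1$ such that the following holds for all $\theta\in\Theta$, $u\in U$ and $\epsilon\le\epsilon_0$.

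(i) If $|u-\xi(\theta)|\le\epsilon$, then $\mathbb P_{\theta,v}(A_j(u,\epsilon))\ge\kappa\epsilon^\chi$ for all $j$ and all $v\in(b,\bar v]$.

(ii) If $|u-\xi(\theta)|>B\epsilon$, there is a $j$ such that $\mathbb P_{\theta,v}(A_j(u,\epsilon))\le\kappa\epsilon^\chi/8$ for all $v>b$.

Then the rate $n^{1/\chi}$ is attainable for $\xi$ on $\Theta$. If $d=1$, condition (ii) is needed only for $u<\xi(\theta)-B\epsilon$.

### 2.3 Representation of one return

Let $V_0=v>b$, and let $L$ have jumps $z_l$ at times $\tau_l\in(0,1]$. Define
$$p=b/v,\qquad m(t)=e^{\eta t}V_t/v,\qquad x_l=z_l\sqrt{m(\tau_l-)},\qquad r^2=\sum_lx_l^2.$$
We call the $x_l$ the *sizes*. From (1.1) we obtain
$$m(t)=m_0(t)+\varphi\sum_{\tau_l\le t}x_l^2,\qquad m_0(t)=1+p(e^{\eta t}-1), \tag{2.2}$$
$$V_1=b+e^{-\eta}(v-b+\varphi vr^2), \tag{2.3}$$
$$G_1=\sqrt v\,F,\qquad F=\gamma\int_0^1e^{-\eta t/2}\sqrt{m(t)}\,dt+\sum_le^{-\eta\tau_l/2}x_l. \tag{2.4}$$
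Note that $m\ge1$, $|z_l|\le|x_l|$ and $0<m_0'\le\eta m$. We use the pairs $(\tau_l,x_l)$ as coordinates, and do the same in every later interval. Their advantage is that moving a jump within its interval changes only one return.

**Lemma 2.4 (Moving a jump).** Let $\gamma>0$ and
$$H(z)=\frac\eta2+\gamma\,\frac{\sqrt{1+\varphi z^2}-1}{z}.$$
Then $H$ increases strictly from $\eta/2-\gamma\sqrt\varphi$ to $\eta/2+\gamma\sqrt\varphi$. Fix $v$, all sizes, and all times except $\tau_l$. Then $V_1$ does not depend on $\tau_l$, the quantity $H(z_l)$ is strictly monotone in $\tau_l$, and $F$ is Lipschitz in $\tau_l$ with
$$\partial_{\tau_l}F=-e^{-\eta\tau_l/2}x_lH(z_l)\quad\text{a.e.} \tag{2.5}$$
In particular, $F$ takes each value at most twice, and for every interval $I$ and $\delta>0$,
$$\mathrm{Leb}\{\tau_l:F\in I,\ |\partial_{\tau_l}F|\ge\delta\}\le2|I|/\delta. \tag{2.6}$$

*Proof.* With $\sinh y=\sqrt\varphi z$ we have $H=\eta/2+\gamma\sqrt\varphi\tanh(y/2)$. Differentiating (2.4) gives (2.5). By (2.2), $m(\tau_l-)$ increases strictly with $\tau_l$, so $|z_l|$ decreases strictly. Hence $F$ has at most two strictly monotone pieces. ∎

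## 3 Noise without drift – optimality of the rate $\sqrt n$

**Theorem 3.1 (Lower bound without drift).** Assume (CP) or (BG), $\gamma=0$ and $\Psi_{\theta_0}(2)<0$. Then the rate $\sqrt n$ cannot be improved at $\theta_0$ for any of $\beta,\eta,\varphi$. This remains true if the whole path $(P_t)_{t\le n\Delta}$ is observed.

*Proof.* Write $\theta_0=(\beta,\eta,\varphi)$ and $\theta_n=(\beta',\eta',\varphi')=\theta_0+\epsilon(1,1,1)$, with $\epsilon=\delta/\sqrt n$. By Lemma 2.2(a), we may start both models from $V_0\sim\pi_{\theta_0}$ at a cost $o(1)$ in total variation.

Given $V_0$ and the path of $P$, let $V$ solve $dV=(\beta-\eta V)dt+\varphi\,d[P]$. Let $V'$ solve the same equation with parameter $\theta_n$. Both are bounded below by a positive constant.

The process $P$ is the sum of its jumps. Their compensator is $k(y/\sqrt{V_{t-}})|y|^{-1}dy\,dt$ under $\theta_0$, and the same with $V'$ under $\theta_n$. These compensators determine the laws, since dividing the jumps by the volatility gives a Poisson measure. The Hellinger process of order $1/2$ is therefore [11, Sections IV.3 and IV.4]
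$$h_n=\frac12\int_0^n\!\!\int\Big(\sqrt{k(y/\sqrt{V_t})}-\sqrt{k(y/\sqrt{V'_t})}\Big)^2\frac{dy}{|y|}\,dt\le C\int_0^n(V_t-V_t')^2dt.$$
The inequality follows from Cauchy–Schwarz, because $\int(zk'/k)^2f<\infty$ in both classes.

The process $D=V'/\varphi'-V/\varphi$ has no jumps and solves
$$\dot D=-\eta'D+\beta'/\varphi'-\beta/\varphi+(\eta-\eta')V/\varphi,\qquad|D_0|\le C\epsilon V_0.$$
Since $\mathbb EV_0^2<\infty$, we get $\sup_t\mathbb E_{\theta_0}D_t^2\le C\epsilon^2$, and hence $\mathbb E_{\theta_0}h_n\le C\delta^2$.

For two laws that agree at time zero, the variation distance at time $n$ is at most an absolute constant times $(\mathbb Eh_n)^{1/2}$ [11, Section V.4]. So (2.1) holds for small $\delta$. ∎

Thus, in these two classes without drift, the IIE is rate optimal whenever the limit theorem of [7] applies.

## 4 Compound Poisson noise with drift – exact recovery and the rates $n$ and $n^2$

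In this section we assume (CP) and $\gamma\ne0$. On the event that an interval contains exactly $N$ jumps, the ordered times and the sizes have the density
$$e^{-\lambda}\prod_{l=1}^N\frac{k(z_l)}{|x_l|}\le\|f\|^N,\qquad0<\tau_1<\dots<\tau_N<1. \tag{4.1}$$

### 4.1 Exact recovery of $\beta$ and $\eta$

In the absence of jumps, the returns are
$$g_j(b,\eta,v)=\gamma\int_{j-1}^j\sqrt{b+(v-b)e^{-\eta t}}\,dt,\qquad v>b>0,\ \eta>0.$$
Let $\mathcal J\subset\mathbb R^4$ be the range of $(g_1,\dots,g_4)$.

**Lemma 4.1 (Runs without jumps).**

(a) Any three of $g_1,\dots,g_4$ determine $(b,\eta,v)$. The Jacobian of $(g_1,g_2,g_3)$ is nonsingular.

(b) $\mathbb P_{\theta,v}$-almost surely, $(G_1,\dots,G_4)\in\mathcal J$ if and only if $L$ has no jump in $(0,4]$.

*Proof.* (a) Suppose two triples give the same integrals over three of the intervals. Then
$$b-b'+(v-b)e^{-\eta t}-(v'-b')e^{-\eta't}$$
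vanishes inside each of these intervals, so its derivative has two zeros. This forces $\eta=\eta'$ and $v-b=v'-b'$, and then $b=b'$.

If $(\dot b,\dot\eta,\dot v)$ is in the kernel of the Jacobian, the same argument applies to $\dot b+(\dot v-\dot b-\dot\eta(v-b)t)e^{-\eta t}$. It shows that the vector is zero.

(b) Suppose interval $j\le4$ contains a jump. Fix all sizes in the four intervals, and all times except the time of this jump. By Lemma 2.4 the other three returns are fixed. By (a), at most one value of $G_j$ gives a point of $\mathcal J$, and at most two jump times produce this value. By (4.1) and Fubini's theorem, the event is null. The converse holds by definition. ∎

The map $(g_1,\dots,g_4)$ is continuous and injective on a $\sigma$-compact set. So $\mathcal J$ is a Borel set and the inverse map is measurable.

**Theorem 4.2 (Exact recovery).** Assume (CP) and $\gamma\neq0$. There are estimators such that, for all $\theta\in\mathcal M$,
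$$\mathbb P_\theta\big((\hat\beta_n,\hat\eta_n)\ne(\beta,\eta)\big)\le(1-e^{-4\lambda\Delta})^{\lfloor n/4\rfloor}.$$

*Proof.* Split the data into blocks of four and invert the first block that lies in $\mathcal J$. By Lemma 4.1, this fails only if every block contains a jump. ∎

### 4.2 Estimation of $\varphi$

Call a block $(G_1,\dots,G_9)$ *readable* if its first four returns and its last four returns both form points of $\mathcal J$. Almost surely, a readable block yields $b,\eta,V_4$ and $V_5$. By (2.3) and (2.4), it then yields the quantities $m_0$, $F$ and $w=\varphi r^2$ of the fifth interval. If $w>0$, we can therefore compute from the data
$$S(t)=\frac{e^{\eta t/2}}{\sqrt w}\Big(F-\gamma\int_0^1e^{-\eta s/2}\sqrt{m_0(s)+w1_{\{s\ge t\}}}\,ds\Big),\qquad0\le t\le1.$$
This function solves
$$S'=\frac\eta2S+\gamma D,\qquad D=\frac{\sqrt{m_0+w}-\sqrt{m_0}}{\sqrt w}\in(0,\sqrt w\,]. \tag{4.2}$$
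If the fifth interval contains a single jump $z$, at relative time $\tau$, then
$$S(\tau)=\operatorname{sign}(z)\,\varphi^{-1/2},\qquad S'(\tau)=S(\tau)H(z). \tag{4.3}$$
For fixed $V_4$ and $w$, both $S(1)$ and $\max_tS(t)$ increase in $F$ with slope at least $w^{-1/2}$.

**Theorem 4.3 (Upper bounds for $\varphi$).** Assume (CP) and $\gamma\ne0$.

(a) The rate $n$ is attainable for $\varphi$ on $\Theta$.

(b) If $4\gamma^2\varphi>\eta^2$ throughout $\Theta$, the rate $n^2$ is attainable.

*Proof.* We apply Lemma 2.3 with $q=9$ and $J=1$. Let $N$ be the number of jumps in the fifth interval.

(a) Take $\xi=\varphi^{-1/2}$, $U\subset(0,\infty)$ and $\epsilon_0<\min(1,\min U)$. For a small $\delta>0$, to be fixed below, let
$$A(u,\epsilon)=\{\text{readable},\ 0<w\le\delta^2,\ u-\epsilon\le S(1)\le u+2\epsilon\}.$$
By (4.2) and (4.3), a single positive jump with $w\le1$ gives $\xi\le S(1)\le\xi+C(1-\tau)$. So if $|u-\xi|\le\epsilon$, the event occurs whenever the block has exactly one jump, lying in the fifth interval, with $0<z<c\delta$ and $\tau>1-c\epsilon$. This gives (i) with $\chi=1$ and $\kappa=c_1\delta$, where $c_1$ does not depend on $\delta$.

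Now let $u<\xi-2\epsilon$, so that $0<S(1)<\xi$ on $A(u,\epsilon)$. This excludes a single positive jump. A single negative jump gives
$$e^{-\eta/2}S(1)\le e^{-\eta\tau/2}(-\xi+\gamma\delta)<0$$
for small $\delta$. Hence $N\ge2$.

All jumps of the fifth interval satisfy $|z_l|\le|x_l|\le C\delta$, so $H(z_l)\ge\eta/4$ for small $\delta$. For the jump of largest absolute size, (2.5) gives $|\partial_{\tau_l}F|\ge c\sqrt{w/N}$. Given the sizes, the event confines $F$ to an interval of length at most $3\epsilon\sqrt w$. By (2.6), it confines $\tau_l$ to a set of measure at most $C\sqrt N\epsilon$. Integrating (4.1) over the other coordinates gives
$$\mathbb P_{\theta,v}(A(u,\epsilon))\le\sum_{N\ge2}\frac{CN^{3/2}\epsilon\,(C\delta)^N}{(N-1)!}\le C\delta^2\epsilon.$$
For small $\delta$ this is at most $\kappa\epsilon/8$, which is the one-sided form of (ii).

(b) Now $H$ has the simple zero
$$z^*=-\frac{4\gamma\eta}{4\gamma^2\varphi-\eta^2}.$$
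Take $\xi=-\varphi^{-1/2}$, $U\subset(-\infty,0)$ and $X=\max_tS(t)$. Choose $K$ such that, for all $\theta\in\Theta$, a single jump with $|z-z^*|\le|z^*|/2$ gives $K^{-1}\le w\le K$. Put
$$A(u,\epsilon)=\{\text{readable},\ V_4\le\bar v,\ K^{-1}\le w\le K,\ |X-u|\le2\epsilon\}.$$

Under these restrictions on $V_4$ and $w$, we have $m_0'\ge c$ and hence $D'\le-c$. By (4.2),
$$(e^{-\eta t/2}S')'=\gamma e^{-\eta t/2}D'\le-c.$$
So, starting from $\tau$, the function $S$ can increase only over a distance $C|S'(\tau)|$, and with slope at most $C|S'(\tau)|$. For a single negative jump, (4.3) therefore gives
$$0\le X-\xi\le CH(z)^2. \tag{4.4}$$
A single jump with $|z-z^*|\le c\sqrt\epsilon$ thus yields $|X-\xi|\le\epsilon$. Moreover, $V_4\le v$ when there is no jump in $(0,4]$. This proves (i) with $\chi=1/2$.

Let $|u-\xi|>B\epsilon$ with $B\ge4$, and note that $B\epsilon\le\operatorname{diam}U$. On $A(u,\epsilon)$ the sizes are bounded. Given the sizes, $F$ is confined to an interval of length $C\epsilon$.

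If $N=1$, then $|H(z)|\ge c\sqrt{B\epsilon}$. For $z<0$ this follows from (4.4), and for $z>0$ from $H\ge\eta/2$. Since $|x_1|\ge c$, (2.5), (2.6) and (4.1) bound the probability of this case by $C\sqrt{\epsilon/B}$.

If $N\ge2$, consider the first two jumps. The function $zH(z)$ has two simple zeros and grows linearly in modulus. So the probability that $|z_lH(z_l)|\le\epsilon^{1/3}$ for both $l=1,2$ is at most $C\epsilon^{2/3}$. Otherwise $|\partial_{\tau_l}F|\ge c\epsilon^{1/3}$ for $l=1$ or $l=2$. By (2.6) and (4.1), this contributes at most $\epsilon^{2/3}\sum_NC^N/(N-1)!$.

Altogether,
$$\mathbb P_{\theta,v}(A(u,\epsilon))\le C(B^{-1/2}+B^{-1/6})\sqrt\epsilon,$$
which proves (ii) for large $B$. ∎

### 4.3 Lower bounds for $\varphi$

**Proposition 4.4 (One transition).** Let $\theta_0\in\mathcal M$ and $\theta_\epsilon=(\beta_0,\eta_0,\varphi_0-\epsilon)$. For small $\epsilon>0$ and all $v>b$, the laws of $(G_1,V_1)$ under $\mathbb P_{\theta_0,v}$ and $\mathbb P_{\theta_\epsilon,v}$ differ in total variation by at most
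$$C\epsilon\quad\text{if }4\gamma^2\varphi_0\le\eta_0^2,\qquad C\sqrt\epsilon\quad\text{if }4\gamma^2\varphi_0>\eta_0^2.$$

*Proof.* In the first case put $\tilde f=f$. In the second, let $z^*$ be the zero of $H$ at $\theta_0$. Put $\tilde f(z)=f(z)\psi((z-z^*)/\sqrt\epsilon)$, where $\psi$ is smooth, takes values in $[0,1]$, vanishes on $[-1,1]$ and equals $1$ outside $[-2,2]$. Let $\tilde k=|z|\tilde f$. Replacing $k$ by $\tilde k$ in (4.1) removes mass at most $\int(f-\tilde f)$. This is zero in the first case and $O(\sqrt\epsilon)$ in the second.

Write $\varphi=e^{-2h}\in[\varphi_0-\epsilon,\varphi_0]$ and use the coordinates $\bar x_l=\sqrt\varphi\,x_l$. Then $m$ and $V_1$ do not depend on $h$, while $\partial_hz_l=z_l$. By (2.5),
$$\partial_hF=\sum_le^{-\eta\tau_l/2}x_l=-\sum_l\frac{\partial_{\tau_l}F}{H(z_l)}. \tag{4.5}$$
For a smooth compactly supported $\phi$ with $\|\phi\|\le1$, consider
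$$I(h)=e^{-\lambda}\sum_{N\ge0}\int\phi(G_1,V_1)\prod_{l=1}^N\tilde k(z_l)\frac{d\bar x_l}{|\bar x_l|}\,d\tau.$$
Differentiate in $h$, insert (4.5), and integrate the $l$th term by parts over $\tau_l\in(\tau_{l-1},\tau_{l+1})$, where $\tau_0=0$ and $\tau_{N+1}=1$.

On this interval the other $z_j$ do not depend on $\tau_l$, and $|\partial_{\tau_l}z_l|\le\eta|z_l|/2$. There are $2N$ boundary terms, each an integral over a simplex of volume $1/(N-1)!$. For fixed times, the change of variables from $\bar x$ to $z$ is triangular and turns $\prod d\bar x_l/|\bar x_l|$ into $\prod dz_l/|z_l|$. Summing over $N$ gives
$$|I'(h)|\le\int|\tilde k'|+\frac\eta2\int\big|(\tilde k/H)'\big|+2(1+\lambda)\int\frac{\tilde f}{|H|}. \tag{4.6}$$
By (CP) and Cauchy–Schwarz, $\int(1+|z|)(f+|k'|)<\infty$.

In the first case, with $\sinh y=\sqrt\varphi z$,
$$H\ge\gamma\sqrt\varphi\,(1+\tanh(y/2))\ge\frac c{1+|z|},\qquad|zH'|\le\frac{\gamma\sqrt\varphi}2\,(1-\tanh^2(y/2))\le H.$$
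Hence $|(k/H)'|\le(|k'|+f)/H$, and (4.6) is bounded.

In the second case, $H$ differs from its version at $\theta_0$ by at most $C\epsilon$. So $|H|\ge c\min(1,|z-z^*|)\ge c\sqrt\epsilon$ on the support of $\tilde f$. Also
$$\int|\tilde k'|\le C,\qquad|zH'|\le C,\qquad\int\tilde f/H^2\le C\epsilon^{-1/2}.$$
Thus (4.6) is $O(\epsilon^{-1/2})$.

In both cases it remains to integrate over a range of $h$ of length $O(\epsilon)$. ∎

**Theorem 4.5 (Lower bounds for $\varphi$).** Assume (CP), $\gamma\ne0$ and $\theta_0\in\mathcal M$. If $4\gamma^2\varphi_0\le\eta_0^2$, the rate $n$ for $\varphi$ cannot be improved at $\theta_0$. Otherwise the rate $n^2$ cannot be improved. This holds even if $\beta,\eta$ are known and the volatility is observed on the grid.

*Proof.* By the Markov property, the distance between the two laws of $(V_0,G_1,V_1,\dots,G_n,V_n)$ is at most $\|\pi_{\theta_0}-\pi_{\theta_\epsilon}\|$ plus $n$ times the bound of Proposition 4.4. Take $\epsilon=\delta/n$ in the first case and $\epsilon=\delta/n^2$ in the second. For small $\delta$, Lemma 2.2(a) gives (2.1). ∎

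## 5 Bilateral gamma noise with drift – the rate $n^{1/(2\alpha)}$

In this section we assume (BG), $\alpha<1/2$ and $0<4\gamma^2\varphi<\eta^2$. By Lemma 2.4, we then have $c\le H\le C$.

### 5.1 Preliminary results

For the sizes $x=(x_l)$ of one interval, let
$$|x|_1=\sum_l|x_l|,\qquad|x|_\infty=\max_l|x_l|,\qquad M=|x|_1/|x|_\infty.$$
Then $r/M\le|x|_\infty\le r\le|x|_1\le Mr$. Let $\tau$ be the time of the jump of largest absolute size. Let $\zeta$ consist of the sequence $x/r$, ordered by modulus, and of all other times. Put $a_l=a_\pm$ according to the sign of $x_l$.

**Lemma 5.1 (Polar coordinates).** There is a finite measure $\Pi$, depending only on $L$, with $\int M\,d\Pi<\infty$ and the following property. Under $\mathbb P_{\theta,v}$, the law of $(r,\tau,\zeta)$ is $\Lambda\,d\mathcal L$, where
$$d\mathcal L=r^{\alpha-1}dr\,d\tau\,\Pi(d\zeta),\qquad\Lambda=\exp\Big(-\sum_l\frac{a_l|x_l|}{\sqrt{m(\tau_l-)}}-\frac\alpha2\int_0^1\log m(t)\,dt\Big)\le1.$$

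*Proof.* The points $(\tau_l,x_l)$ have compensator $k(x/\sqrt{m(t-)})|x|^{-1}dx\,dt$. As in Section 3, this determines their law. Let $\mathbb Q$ be the Poisson law with intensity $f(x)dx\,dt$, and put $T=\sum a_l|x_l|$.

The Hellinger process of the two laws is bounded by $C\log^2m(1)$, which is finite under both. So the laws are equivalent, with density given by Girsanov's formula [11, Sections III.5 and IV.4]. Since
$$\int\big(k(x/\sqrt m)-k(x)\big)\frac{dx}{|x|}=\frac\alpha2\log m,$$
the density is $e^T\Lambda$. Belomestny et al. [1] make the same computation for gamma-driven equations.

Under $\mathbb Q$, the numbers $a_l|x_l|$ are the jumps of a standard gamma process of total shape $\alpha$. They carry independent signs and independent uniform times. Their sum $T$ has the Gamma$(\alpha,1)$ law and is independent of the normalised jumps (see [18]). Hence $e^T\mathbb Q$ has radial part $T^{\alpha-1}dT/\Gamma(\alpha)$.

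Changing the radial variable from $T$ to $r$ gives $\mathcal L$. Here $\Pi$ is the $\mathbb Q$-law of $\zeta$, weighted by $(T/r)^\alpha/\Gamma(\alpha)\le CM^\alpha$. Given $|x|_\infty$, the other ratios $|x_l|/|x|_\infty$ form under $\mathbb Q$ a Poisson process on $(0,1)$ with intensity at most $\alpha\,dt/t$. So $M$ has moments of all orders. ∎

For $u=(b,\eta)$, the map $v\mapsto g_1(b,\eta,v)$ is increasing, with range $(\gamma\sqrt b,\infty)$. Define a smooth function $h_u$ on this range by $h_u(g_1)=g_2$. Then $h_u(g_j)=g_{j+1}$ for all $j$. Comparing the integrands of $\partial_vg_1$ and $\partial_vg_2$ gives
$$e^{-\eta}\le h_u'\le1. \tag{5.1}$$

**Lemma 5.2 (Separation of the curves).** Let $U\subset(0,\infty)^2$ be a compact rectangle, and let $\bar v>b$ on $U$. There are nondegenerate compact intervals $W_1,\dots,W_J\subset(\gamma\sqrt{\bar v},\infty)$ such that
$$\max_j\min_{y\in W_j}|h_u(y)-h_{u'}(y)|\ge c|u-u'|,\qquad u,u'\in U.$$

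*Proof.* We use Lemma 4.1(a), which does not involve the jumps. The set of $(u,e,t)$ with $|e|=1$, $t\ge0$ and $u,u+te\in U$ is compact. For $y>\gamma\sqrt{\bar v}$, consider the jointly continuous function
$$\int_0^1e\cdot\nabla_uh_{u+ste}(y)\,ds.$$
Suppose it vanishes for all $y$ at some $(u,e,t)$.

If $t>0$, choose initial volatilities for $u$ and $u+te$ that give the same large value of $g_1$. Then $g_2$ and $g_3$ also agree, contradicting Lemma 4.1(a).

If $t=0$, take $v$ large and complete $e$ by a component $\dot v$ such that the directional derivative of $g_1$ vanishes. Then those of $g_2$ and $g_3$ vanish too, which is again a contradiction.

So every $(u,e,t)$ has a neighbourhood on which the function is bounded away from zero for $y$ in some interval. A finite subcover gives the claim. ∎

### 5.2 The upper bound

**Theorem 5.3 (Upper bound for $\beta$ and $\eta$).** Assume (BG), $\alpha<1/2$, and $0<4\gamma^2\varphi<\eta^2$ on $\Theta$. Then the rate $n^{1/(2\alpha)}$ is attainable for $(\beta,\eta)$ on $\Theta$.

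*Proof.* Take $\xi=(b,\eta)$, a rectangle $U\supset\xi(\Theta)$, and $\bar v$ large enough for Lemmas 2.2 and 5.2. We apply Lemma 2.3 with $q=3$, $\chi=2\alpha$ and
$$A_j(u,\epsilon)=\{G_2\in W_j,\ |G_3-h_u(G_2)|\le C_0\epsilon\}.$$
Let $x,x'$ be the sizes in intervals 2 and 3, and put $\Sigma=|x|_1+|x'|_1$. For $\Sigma\le1$, (2.3) and (2.4) give
$$|G_2-g_1(\xi,V_1)|+|G_3-g_2(\xi,V_1)|\le C\sqrt{V_1}\,\Sigma. \tag{5.2}$$
We have $g_1(\xi,V_1)\ge c\sqrt{V_1}$. So there is a $c_0>0$ such that $G_2\in W_j$ and $\Sigma\le c_0$ imply $V_1\le C$. By (5.1), they then imply
$$|G_3-h_\xi(G_2)|\le C\Sigma. \tag{5.3}$$

*Condition (i).* Fix $M_0$ with $\Pi(M\le M_0)>0$. For bounded $r$ and $M\le M_0$, we have $\Lambda\ge c$.

Let $v\le\bar v$. Recall that $g_1(\xi,V_1)\le\gamma\sqrt{V_1}$ and that $W_j$ lies above $\gamma\sqrt{\bar v}$. By (2.3), $g_1(\xi,V_1)$ therefore falls in the middle third of $W_j$ when the radius $r$ of the first interval lies in a certain subinterval of $[c,C]$ of length at least $c$. This has probability at least $c$.

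Conditionally on that, intervals 2 and 3 both have $r\le\epsilon$ and $M\le M_0$ with probability at least $c\epsilon^{2\alpha}$. For small $\epsilon$, (5.2) then gives $G_2\in W_j$. If $C_0$ is large enough, (5.3) shows that $A_j(u,\epsilon)$ occurs for all $|u-\xi|\le\epsilon$.

*Condition (ii).* Let $\delta=|u-\xi|>B\epsilon$, and choose $j$ by Lemma 5.2. For large $B$, the event $A_j(u,\epsilon)$ implies $|G_3-h_\xi(G_2)|\ge c\delta$. As $\delta$ is bounded, (5.3) gives $\Sigma\ge c\delta$.

Given $V_1$, the joint law of intervals 2 and 3 is dominated by $\mathcal L\otimes\mathcal L$. Suppose $|x|_1\ge|x'|_1$, and vary only the time $\tau$ of interval 2. Then $G_3$ is fixed, and by (5.1) the event confines $G_2$ to an interval of length $C\epsilon$. By (2.5) and (2.6), it confines $\tau$ to a set of measure at most $C\epsilon M/|x|_1$. If $|x'|_1>|x|_1$, we argue in the same way with interval 3.

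Since $\mathcal L(|x'|_1\le t)\le Ct^\alpha$, the substitution $t=|x|_1$ gives
$$\mathbb P_{\theta,v}(A_j(u,\epsilon))\le C\epsilon\int M\,d\Pi\int_{c\delta}^\infty t^{2\alpha-2}dt\le CB^{2\alpha-1}\epsilon^{2\alpha}.$$
As $2\alpha<1$, condition (ii) holds for large $B$. Finally, $\beta=b\eta$ is a Lipschitz function of $\xi$. ∎

### 5.3 The lower bound

Here we do not reveal the volatility at every grid point, since a single interval with tiny jumps would then be informative. Instead we consider five consecutive intervals and integrate by parts in their hidden states.

Fix $b=\beta_0/\eta_0$ and $\varphi=\varphi_0$, and let $\eta\in[\eta_0,\eta_0+1]$. We use the states $s=\log(v-b)$ and $s'=\log(V_1-b)$, and write $g=g_1(b,\eta,v)$ as a function of $(s,\eta)$. Put
$$\mu=-\partial_\eta g/\partial_sg.$$
This is the mean of $t\in[0,1]$ under the weight $e^{s-\eta t}(b+e^{s-\eta t})^{-1/2}$. Hence $0\le\mu\le1$ and $|\partial_s\mu|\le1$.

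Let $R\ge2$. For $\rho\in\{1,\frac12,\frac14,\dots\}$ choose smooth functions $\psi_\rho\ge0$ with
$$1_{(0,R]}\le\sum_\rho\psi_\rho\le1,\qquad|r\psi_\rho'(r)|\le C.$$
We take $\psi_\rho$ supported in $[\rho/2,2\rho]$ for $\rho<1$, and $\psi_1$ supported in $[1/2,2R]$. Define
$$(Q_\rho\phi)(s)=\int\phi(G_1,s')\,\psi_\rho(r)\,\Lambda\,d\mathcal L.$$
Let $\partial$ denote differentiation of a function in its state variable. Test functions belong to $C^1_b$, the bounded functions with bounded continuous first derivatives. The constants below do not depend on $R$, $\rho$ or $s$.

**Lemma 5.4 (One interval).** For $\|\phi\|\le1$:

(a) $\|Q_\rho\phi\|\le C\rho^\alpha$.

(b) $\|\partial Q_\rho\phi\|+\|Q_\rho\partial\phi\|\le C\rho^\alpha(R+\rho^{-2})$.

(c) $\|\partial Q_\rho\phi-Q_\rho\partial\phi\|\le C\rho^\alpha(R+\rho^{-1})$.

(d) $\|\partial_\eta Q_\rho\phi+\mu\,\partial Q_\rho\phi+(1-\mu)Q_\rho\partial\phi\|\le C\rho^\alpha R$.

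*Proof.* Part (a) follows from $\Lambda\le1$ if $\rho<1$, and is trivial if $\rho=1$.

For $\dot s,\dot s',\dot\eta\in[-1,1]$, put
$$e_1=v^{-1/2}(\dot s\,\partial_sg+\dot\eta\,\partial_\eta g),\qquad e_2=\dot s'-\dot s+\dot\eta.$$
Both are bounded. We prove that, at every point $(s,\eta)$,
$$\big|(\dot s\partial_s+\dot\eta\partial_\eta)Q_\rho\phi-\dot s'Q_\rho\partial\phi\big|\le C\rho^\alpha\big(R+\rho^{-1}|e_1|+\rho^{-2}|e_2|\big). \tag{5.4}$$
The choices $(\dot s,\dot s',\dot\eta)=(1,0,0)$ and $(0,1,0)$ then give (b). The choice $(1,1,0)$ gives (c). The choice $(\mu,\mu-1,1)$ has $e_1=e_2=0$ and gives (d).

**Step 1. Moving the radius.** By (2.3), $s'=s-\eta+\log(1+y)$, where $y=\varphi r^2/(1-p)$ and $\partial_s\log y=-p$. Define
$$\mathsf D=\dot s\partial_s+\dot\eta\partial_\eta+\varkappa\,r\partial_r,\qquad2\varkappa=p\dot s+(1+1/y)e_2.$$
Then $\mathsf Ds'=\dot s'$. On the support of $\psi_\rho$ we have $|\varkappa|+|r\partial_r\varkappa|\le C(1+\rho^{-2}|e_2|)$.

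We may differentiate under the integral, because $r$ ranges over a compact set and $M$ is integrable. After an integration by parts in $r$, the expression inside the modulus in (5.4) equals
$$\int\phi\,\big[\mathsf D(\psi_\rho\Lambda)+(\alpha\varkappa+r\partial_r\varkappa)\psi_\rho\Lambda\big]d\mathcal L+\int\partial_G\phi\cdot\mathsf DG_1\cdot\psi_\rho\Lambda\,d\mathcal L. \tag{5.5}$$
By (2.2), the derivatives of $\log m(t)$ in $s$, $\eta$ and $\log r$ are bounded. Those of $\Lambda$ are therefore at most $C\Lambda(1+|\log\Lambda|)\le C$. So the first integrand is bounded by $C(1+\rho^{-2}|e_2|)$.

**Step 2. Moving the largest jump.** For functions of $\tau\in[0,1]$, let $\|\cdot\|_{BV}$ be the supremum norm plus the total variation. This norm is submultiplicative. We need three bounds.

First, $H(z_l)$ is monotone in $\tau_l$ and bounded away from zero. So (2.5) gives $\|1/\partial_\tau F\|_{BV}\le C/|x|_\infty$.

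Second, as $\tau$ increases, $m(t)$ decreases for each fixed $t$, while $m(\tau-)$ increases. Thus $\Lambda$ is a product of two monotone functions of $\tau$ with values in $[0,1]$, and $\|\Lambda\|_{BV}\le3$.

Third,
$$\frac{G_1-g}{\sqrt v}=\gamma\int_0^1e^{-\eta t/2}(\sqrt m-\sqrt{m_0})\,dt+\sum_le^{-\eta\tau_l/2}x_l.$$
The integrand and its derivatives in $s$, $\eta$ and $\log r$ are linear combinations of
$$\sqrt m-\sqrt{m_0},\qquad m_0^{-1/2}-m^{-1/2},\qquad(m-m_0)/\sqrt m,$$
with bounded coefficients that do not depend on $\tau$. Each of these three functions is monotone in $\tau$ and lies in $[0,\sqrt\varphi\,r]$. The sum over $l$ and its derivatives have $BV$ norm at most $C|x|_1$. Hence
$$\|v^{-1/2}\mathsf DG_1\|_{BV}\le|e_1|+C(1+|\varkappa|)|x|_1.$$

Since $s'$ does not depend on $\tau$, we have
$$\partial_G\phi=\frac{\partial_\tau[\phi(G_1,s')]}{\sqrt v\,\partial_\tau F}.$$
Integrate by parts in $\tau$, including the boundary terms. By the three bounds, the $\tau$-integral in the second term of (5.5) is at most $CM(|e_1|/r+1+|\varkappa|)$.

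It remains to integrate both bounds over $\zeta$ and over the support of $\psi_\rho$. There $\int r^{\alpha-1}dr$ is at most $C\rho^\alpha$ if $\rho<1$, and at most $CR$ if $\rho=1$. This proves (5.4). ∎

**Proposition 5.5 (Five intervals).** Start the model at $v>b$, and use the parameter $(b\eta_j,\eta_j,\varphi)$ in interval $j$, where $\eta_1,\dots,\eta_5\in[\eta_0,\eta_0+\epsilon]$ and $\epsilon$ is small. Changing $\eta_3$ within this range changes the law of $(G_1,\dots,G_5,V_5)$ by at most $C\epsilon^{2\alpha}$ in total variation, uniformly in $v$.

*Proof.* Take $R=\epsilon^{2\alpha-1}$. We have
$$1+\varphi r^2\le m(1)\le e^\eta\prod_l(1+\varphi z_l^2),$$
and the product has moments of all orders. So the probability that $r>R$ in one of the five intervals is $O(\epsilon)$.

Let $\phi\in C_b^1$ be a function of the five returns and the final state, with $\|\phi\|\le1$. Up to $O(\epsilon)$, its expectation is
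$$\sum_{\rho_1,\dots,\rho_5}\mathsf Q_1\mathsf Q_2\mathsf Q_3\mathsf Q_4\mathsf Q_5\phi.$$
Here $\mathsf Q_j$ is $Q_{\rho_j}$ with parameter $\eta_j$, and it treats the earlier returns as fixed arguments. By Lemma 5.4 and dominated convergence, these operators preserve $C_b^1$. Put
$$\varpi=\prod_j\rho_j^\alpha,\qquad\ell=\max\{\rho_2^2,\min(\rho_1^2,\rho_2)\},\qquad\ell'=\max\{\rho_4^2,\min(\rho_5^2,\rho_4)\}.$$

We can bound $\mathsf Q_1\mathsf Q_2\partial$ in two ways. We may apply (b) to $\mathsf Q_2\partial$. Alternatively, we may commute $\partial$ with $\mathsf Q_2$ by (c) and apply (b) to $\mathsf Q_1\partial$. The same works for $\partial\mathsf Q_4\mathsf Q_5$. In operator norm with respect to the supremum norm, this gives
$$\|\mathsf Q_1\mathsf Q_2\partial\|\le C(\rho_1\rho_2)^\alpha(R+1/\ell),\qquad\|\partial\mathsf Q_4\mathsf Q_5\|\le C(\rho_4\rho_5)^\alpha(R+1/\ell').$$
The first bound also holds for $\mathsf Q_1\mathsf Q_2\,\mu\,\partial$, because $\mu\,\partial\Phi=\partial(\mu\Phi)-(\partial\mu)\Phi$.

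Let $\mathsf K=\partial\mathsf Q_3-\mathsf Q_3\partial$. By (d), up to an operator of norm $C\rho_3^\alpha R$, the operator $-\partial_\eta\mathsf Q_3$ equals
$$\mu\,\partial\mathsf Q_3+(1-\mu)\mathsf Q_3\partial\;=\;\partial\mathsf Q_3-(1-\mu)\mathsf K\;=\;\mathsf Q_3\partial+\mu\mathsf K.$$
Insert these three forms into the product. They bound its derivative in $\eta_3$ by $C\varpi$ times
$$R+\frac1\ell+\frac1{\ell'},\qquad R+\frac1\ell+\frac1{\rho_3},\qquad R+\frac1{\ell'}+\frac1{\rho_3},$$
respectively. Let $\ell^*$ be the median of $\ell,\rho_3,\ell'$. The best of the three bounds is at most $C\varpi(R+1/\ell^*)$. By (a), the product itself is at most $C\varpi$. So the expectation changes by at most
$$C\epsilon R+C\sum_{\rho_1,\dots,\rho_5}\varpi\,\min(1,\epsilon/\ell^*). \tag{5.6}$$

The weights $\varpi$ form a finite product measure. If $\ell\le t$, then either $\rho_2\le t$ or both $\rho_1,\rho_2\le\sqrt t$. Hence $\{\ell\le t\}$ has weight at most $Ct^\alpha$. The same holds for $\{\ell'\le t\}$ and $\{\rho_3\le t\}$.

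These three sets depend on disjoint coordinates, and $\ell^*\le t$ requires two of them. So $\{\ell^*\le t\}$ has weight at most $Ct^{2\alpha}$. The sum in (5.6) is therefore at most
$$C\int_\epsilon^\infty\epsilon\,t^{2\alpha-2}dt\le C\epsilon^{2\alpha}.$$
Since $\epsilon R=\epsilon^{2\alpha}$, the claim follows. ∎

**Theorem 5.6 (Lower bound for $\beta$ and $\eta$).** Assume (BG), $\alpha<1/2$, $\theta_0\in\mathcal M$ and $0<4\gamma^2\varphi_0<\eta_0^2$. Then the rate $n^{1/(2\alpha)}$ cannot be improved at $\theta_0$, either for $\beta$ or for $\eta$.

*Proof.* Let $\theta_\epsilon=(b(\eta_0+\epsilon),\eta_0+\epsilon,\varphi_0)$. Run the stationary $\theta_0$-model on $[-2,n+2]$. Switch the intervals $1,\dots,n$ to $\theta_\epsilon$, one at a time. By the Markov property and Proposition 5.5, each switch changes the law of the returns by at most $C\epsilon^{2\alpha}$.

After the last switch, $(G_1,\dots,G_n)$ follows the $\theta_\epsilon$-model started from $\pi_{\theta_0}$. Hence
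$$\|\mathbb P^n_{\theta_0}-\mathbb P^n_{\theta_\epsilon}\|\le Cn\epsilon^{2\alpha}+\|\pi_{\theta_0}-\pi_{\theta_\epsilon}\|.$$
Take $\epsilon=\delta n^{-1/(2\alpha)}$ with $\delta$ small. By Lemma 2.2(a), condition (2.1) holds for both $\beta$ and $\eta$. ∎

## 6 Examples

We take the parameter $\theta_0=(0.04,0.053,0.038)$ of the simulation study in [7]. In both examples the noise has mean zero, variance one, no Brownian part, moments of all orders, and $\int z^3f=0$. It therefore satisfies conditions (A2)–(A5) of [7].

**Example 6.1 (One volatility law, three regimes).** For $0\le\vartheta<1$, let
$$f(z)=\frac{e^{-z^2/2}}{\sqrt{2\pi}}\big(1-\vartheta\sin(\sqrt3\,z)\big),\qquad\gamma=\vartheta\sqrt3\,e^{-3/2}.$$
Condition (CP) holds. For a standard normal $Z$,
$$\mathbb E[Z\sin tZ]=te^{-t^2/2},\qquad\mathbb E[Z^3\sin tZ]=(3t-t^3)e^{-t^2/2}.$$
At $t=\sqrt3$ these identities give $\mathbb EL_1=0$ and $\int z^3f=0$.

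The law of the squared jumps does not depend on $\vartheta$. Hence neither $\Psi_\theta$ nor the law of the volatility process does. We find $\Psi_{\theta_0}(6)\approx-0.0048<0$, so the moment conditions of [7] for asymptotic normality hold. The threshold $4\gamma^2\varphi_0=\eta_0^2$ is reached at $\vartheta^*\approx0.352$. For every $\Delta>0$ we obtain three regimes.

- For $\vartheta=0$, no component can be estimated faster than $\sqrt n$.
- For $0<\vartheta\le\vartheta^*$, the pair $(\beta,\eta)$ is recovered exactly, and the minimax rate for $\varphi$ near $\theta_0$ is $n$.
- For $\vartheta>\vartheta^*$, the pair is again recovered exactly, and the rate for $\varphi$ is $n^2$.

**Example 6.2 (Perturbing the Variance Gamma process).** In (BG), take
$$c_\pm=\frac{a_\pm^3}{a_++a_-},\qquad\gamma=a_--a_+,\qquad\text{so that}\qquad\alpha=\Delta(a_+^2-a_+a_-+a_-^2).$$
For $a_+=a_-=\sqrt2$, this is the Variance Gamma process simulated in [7]. By Theorem 3.1, the rate $\sqrt n$ cannot be improved there, whatever the value of $\Delta$.

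Now let $\Delta<1/4$, and let $a_+\ne a_-$ be sufficiently close to $\sqrt2$. By Theorems 5.3 and 5.6, the minimax rate for $\beta$ and $\eta$ near $\theta_0$ is $n^{1/(2\alpha)}$. As the perturbation vanishes, this exponent tends to $1/(4\Delta)>1$.

**Remark 6.3 (Scope).** Under (BG) with drift, we have not determined the rate for $\varphi$. Nor have we determined the rates for $\alpha\ge1/2$ or for $4\gamma^2\varphi\ge\eta^2$. Our estimators serve to show that the lower bounds are sharp. They rely on the exact form (1.2) of the noise, and we make no claim about their robustness or their behaviour in small samples.

## Appendix to Section 2

*Proof of Lemma 2.2.* The variable $\beta e^{-Y_t}$ increases with $\beta$ and $\varphi$ and decreases with $\eta$. Since $\mathcal M$ is open, every point has a neighbourhood on which this variable is dominated by its value at a single $\theta^*\in\mathcal M$. This device is also used in [7, Section 4.1].

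(a) Let $Z$ be the first jump of $L$ of modulus greater than one. Splitting the integral at its time gives
$$\beta\int_0^\infty e^{-Y_t}dt=X_1(\theta)+(1+\varphi Z^2)X_2(\theta).$$
Here $X_2>0$, and $(X_1,X_2)$ is independent of $Z$. By dominated convergence, $(X_1,X_2)$ is a.s. continuous in $\theta$.

The variable $Z^2$ has a density, and affine changes of variable act continuously on $L^1(\mathbb R)$. So the conditional law given $(X_1(\cdot),X_2(\cdot))$ is continuous in total variation. Bounded convergence gives the claim.

(b) Extend $L$ to negative times, and realise all stationary volatilities as $V_t(\theta)=\beta\int_{-\infty}^te^{-(Y_t-Y_s)}ds$. By compactness, each $V(\theta)$ with $\theta\in\Theta$ is dominated by one of finitely many processes $V(\theta^*)$. Take $\bar v$ with $\mathbb P(V_0(\theta^*)\le\bar v)\ge3/4$ for all of them. Each sequence $(V_{iq}(\theta^*))_i$ is a factor of an i.i.d. sequence, so the ergodic theorem gives the claim. ∎

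*Proof of Lemma 2.3.* **Step 1. The estimator.** Split the data into $n'=\lfloor n/q\rfloor$ blocks of length $q$. For $i\ge0$, put $\epsilon_i=2^{-i}\epsilon_0$ and $\nu_i=\kappa n'\epsilon_i^\chi$. Let $U_i$ be a maximal $\epsilon_i$-separated subset of $U$. Call $u\in U_i$ *accepted* if, for every $j$, the event $A_j(u,\epsilon_i)$ occurs in at least $\nu_i/4$ blocks.

Let $u_0$ be the lexicographically smallest accepted point of $U_0$, or a fixed point of $U$ if there is none. For $i\ge1$, let $u_i$ be the smallest accepted point of $U_i$ within distance $3B\epsilon_i$ of $u_{i-1}$. If there is none, put $u_i=u_{i-1}$. Then $\hat\xi_n=\lim_iu_i$ exists, and $|\hat\xi_n-u_i|\le3B\epsilon_i$.

**Step 2. Correct levels.** Fix $\theta$. Call level $i$ *correct* if both of the following hold.

- A fixed point of $U_i$ nearest to $\xi(\theta)$ is accepted.
- No point of $U_i$ covered by (ii) and within distance $5B\epsilon_i$ of $\xi(\theta)$ is accepted. For $i=0$ we drop the restriction on the distance.

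Each level involves a bounded number of points. If levels $0,\dots,i$ are correct, then $|u_i-\xi(\theta)|\le B\epsilon_i$. This follows by induction: the nearest point is a candidate for $u_i$, and for $i\ge1$ every candidate lies within $5B\epsilon_i$ of $\xi(\theta)$. In the one-sided case, choosing the smallest candidate gives $u_i\le\xi(\theta)+\epsilon_i$.

**Step 3. Error probabilities.** Fix one of the events. Let $Z$ be the number of blocks in which it occurs, and let $\bar Z$ be the sum of its conditional probabilities given the process up to the start of each block. Successive conditioning gives
$$\mathbb E\exp\big(tZ-(e^t-1)\bar Z\big)\le1,\qquad t\in\mathbb R.$$

Let $E_n$ be the event that at least half of the blocks start with $V\le\bar v$. Under (i), we have $\bar Z\ge\nu_i/2$ on $E_n$, and $t=-1$ gives
$$\mathbb P_\theta(E_n,\ Z<\nu_i/4)\le e^{-\nu_i/30}.$$
For the event supplied by (ii), we have $\bar Z\le\nu_i/8$, and $t=1$ gives
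$$\mathbb P_\theta(Z\ge\nu_i/4)\le e^{-\nu_i/30}.$$

Given $K>0$ and large $n$, let $i$ be the last level with $\nu_i\ge K$. Then $\epsilon_i\le C(K/n)^{1/\chi}$, and
$$\mathbb P_\theta\big(|\hat\xi_n-\xi(\theta)|>4B\epsilon_i\big)\le\mathbb P_\theta(E_n^c)+C\sum_{l\ge0}\exp(-2^{l\chi}K/30).$$
By Lemma 2.2(b), the first term tends to zero uniformly on $\Theta$. The second tends to zero as $K\to\infty$. ∎
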